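# The Attainable Limit Laws of Pull Counts and Regret in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van den Akker, Werker and Zhou (2025) proved Local Asymptotic Normality (LAN) for bandits in which each suboptimal arm is pulled about $C_k(\theta)\log T$ times. We ask which laws the $\sqrt{\log T}$ fluctuations around this value can have. We determine all of them, for almost every $\theta$, allowing the arms to share parameters. Under a uniform regret guarantee, a law occurs if and only if it is an efficient normal law convolved with the law of a random point of an explicit random convex set. This yields all limit laws of the regret at the Graves–Lai constant, and their exact mean–variance frontier. For one-parameter arms the frontier is always flat only in exponential families. For Logistic rewards, a larger mean buys a smaller variance, and the laws that do so optimally are not normal.

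## 1 Introduction

An agent pulls one of $K\ge2$ arms in each of $T$ rounds. The reward laws are indexed by a common parameter $\theta$, and $D_{k,T}$ counts the pulls of arm $k$. Van den Akker, Werker and Zhou (2025), henceforth AWZ, show that this experiment is LAN when $D_{k,T}/\log T\to C_k(\theta)>0$ almost surely for every suboptimal arm.

Their condition says that $D_{k,T}/\log T$ is a consistent estimator of $C_k(\theta)$, in the very experiment whose Fisher information it determines. LAN should therefore restrict the sampling scheme itself. The need to keep regret small adds a second, one-sided restriction. Which error distributions remain possible?

We give a necessary and sufficient condition. Take two one-parameter arms, and center and scale the regret at the Lai–Robbins value. Its possible limit laws are then exactly
$$
\mathcal N(0,v)*M,\qquad M\text{ stochastically at least as large as }\mathcal N(0,V-v).
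$$
Here $v$ is a Cramér–Rao variance, and $V\ge v$ is proportional to the variance of the log-likelihood ratio between the arms. The part $v$ cannot be removed. The part $V-v$, a non-local relative of the curvature of Efron (1975), can be traded for expected regret at a price that we compute. The general result covers the joint law of all pull counts, shared parameters, and allocations $C$ that need not be optimal.

The closest earlier results concern individual procedures. Fan and Glynn (2022) prove central limit theorems for the regret of Gaussian Thompson sampling and UCB. Chen and Lu (2025) treat UCB in all gap regimes, and Deep and Agrawal (2026) treat the stopping time of a sequential test. Bounds valid for all schemes concern the mean (Lai and Robbins, 1985; Graves and Lai, 1997; Garivier, Ménard and Stoltz, 2019) or the far tail (Fan and Glynn, 2021; Panda and Agrawal, 2026). To our knowledge, the set of attainable limit laws has not been described, even for two Gaussian arms.

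Several tools are borrowed. The convolution argument is that of Hájek (1970), in the almost-everywhere form of van der Vaart (1998, Section 8.6). The one-sided bound is the Lai–Robbins change of measure at the precision of Strassen (1962). Pricing Gaussian fluctuations by a linear program goes back to Keener (1984). Our schemes follow the pattern of estimating, tracking and testing used by Lattimore and Szepesvári (2017) and Combes, Magureanu and Proutiere (2017). What is new is the way the two restrictions combine, and the proof that there are no others.

Section 2 lists the assumptions. Section 3 characterizes the limit laws of the pull counts, and Section 4 those of the regret. Section 5 works out the Logistic model.

## 2 Assumptions

Let $L=\log T$, and let $\Theta\subset\mathbb R^p$ be open, bounded and convex. The $i$-th pull of arm $k$ returns $Z_{k,i}$. These variables are independent, with densities $f_k(\cdot\mid\theta)>0$ with respect to a $\sigma$-finite measure $\nu$. We write $\mu_k(\theta)$ for the mean, $\delta_k(\theta)=\max_a\mu_a(\theta)-\mu_k(\theta)$ for the gap, $J_{\theta,k}$ for the Fisher information, and
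$$
I_k(\theta,\lambda)=\mathbb E_\theta\log\frac{f_k(Z_{k,1}\mid\theta)}{f_k(Z_{k,1}\mid\lambda)}.
$$
The letter $c$ denotes constants that may change between lines.

**Assumption 1.** The following hold on $\bar\Theta$, for every arm $k$.

(a) The map $\theta\mapsto\log f_k(z\mid\theta)$ is three times continuously differentiable. Its derivatives of orders one to three are bounded by $b(z)\ge1$, where $\int b^q\sup_\theta f_k(\cdot\mid\theta)\,d\nu<\infty$ for all $q$.

(b) There are $\kappa>0$ and orthogonal projections $\Pi_k$ with $\bigcap_k\ker\Pi_k=\{0\}$ such that $f_k(\cdot\mid\theta)$ depends only on $\Pi_k\theta$, and $I_k(\theta,\lambda)\ge\kappa|\Pi_k(\theta-\lambda)|^2$.

(c) The mean $\mu_k$ is affine in $\theta$, and the reward variance is bounded.

**Remark 1.** Examples are Gaussian, Logistic and finite-variance Student location models with $\mu_k=x_k'\theta$, where the $x_k$ span $\mathbb R^p$. We need more than the differentiability in quadratic mean of AWZ because we also compare $\theta$ with distant parameters. Part (a) permits differentiation under the integral, so $I_k$ is $\mathcal C^3$ on $\bar\Theta^2$. By (b), the score of arm $k$ lies in the range of $\Pi_k$, and $\ker J_{\theta,k}=\ker\Pi_k$.

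Let $\mathrm{Alt}_a$ be the set of $\lambda\in\bar\Theta$ with $\mu_k(\lambda)\ge\mu_a(\lambda)$ for some $k\ne a$. If $\theta$ has a unique optimal arm $k^*$, put
$$
\mathrm{Fib}(\theta)=\{\lambda\in\bar\Theta:\Pi_{k^*}\lambda=\Pi_{k^*}\theta\},\qquad B(\theta)=\mathrm{Fib}(\theta)\cap\mathrm{Alt}_{k^*}.
$$
Thus $B(\theta)$ contains the alternatives that the optimal arm cannot detect. Call such a $\theta$ *regular* if $B(\theta)\neq\emptyset$ and $\max_{\mathrm{Fib}(\theta)}(\mu_k-\mu_{k^*})\neq0$ for all $k\ne k^*$. When this maximum is positive, convexity provides a point
$$
\lambda^k\in\Theta\cap\mathrm{Fib}(\theta)\quad\text{with}\quad\mu_k(\lambda^k)>\mu_{k^*}(\lambda^k).\tag{1}
$$
The vectors $C$, $I$, $\delta$ and $D_T$ are indexed by the $K-1$ suboptimal arms.

**Assumption 2.** The set $\Theta_0\subset\Theta$ is open and consists of regular points. The map $C:\Theta_0\to[0,\infty)^{K-1}$ is $\mathcal C^2$ and satisfies the following.

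(a) On each connected component of $\Theta_0$, each $C_k$ is positive or identically zero.

(b) The matrix $\mathcal J=\sum_{k\ne k^*}C_k(\theta)J_{\theta,k}$ is positive definite on $\mathcal H=\ker\Pi_{k^*}$.

(c) $C(\theta)'I(\theta,\lambda)\ge1$ for all $\lambda\in B(\theta)$.

**Remark 2.** If all $C_k>0$, as in AWZ, then (a) and (b) are automatic. We allow zeros because they occur in linear bandits. Part (c) is the Graves–Lai constraint.

A sampling scheme may randomize and may depend on $T$, but not on $\theta$. It is *anytime* if it does not depend on $T$. It is *reliable* if, for every arm $k$,
$$
\sup\{\mathbb E_\lambda D_{k,T}:\lambda\in\Theta,\ \delta_k(\lambda)\ge1/L\}\le\exp\big(o(\sqrt L)\big).\tag{2}
$$

**Remark 3.** Any uniform bound $\mathbb E_\lambda D_{k,T}\le c(L/\delta_k(\lambda))^c$ implies (2). In particular, (2) is weaker than the uniformly super-fast convergence of Garivier, Ménard and Stoltz (2019).

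## 3 Limit Laws of the Pull Counts

We study
$$
X_T=X_T(\theta)=\frac{D_T-LC(\theta)}{\sqrt L}
$$
under Assumptions 1–2. Section 3.1 expands the likelihood ratios, Section 3.2 derives a necessary condition on the limit of $X_T$, and Section 3.3 proves it sufficient. When $\theta\in\Theta_0$ is fixed, we label the arms so that $k^*=1$ and drop $\theta$ from the notation.

### 3.1 Expansion of likelihood ratios

Define
$$
S_k(n,\lambda)=\sum_{i=1}^n\Big\{\log\frac{f_k(Z_{k,i}\mid\theta)}{f_k(Z_{k,i}\mid\lambda)}-I_k(\lambda)\Big\},\qquad
G_L(\lambda)=\frac1{\sqrt L}\sum_{k\ne1}S_k(\lfloor LC_k\rfloor,\lambda).
$$
The sampling probabilities cancel from likelihood ratios. After $n_k$ pulls of each arm $k$, the log-likelihood ratio of $\theta$ against $\lambda$ is therefore
$$
\Lambda(\lambda)=\sum_k\Lambda_k(\lambda),\qquad\Lambda_k(\lambda)=n_kI_k(\lambda)+S_k(n_k,\lambda).
$$
Its value at time $T$ is denoted by $\Lambda^{(T)}$. Note that $\Lambda_1=0$ on $\mathrm{Fib}(\theta)$. For functions of $\lambda$, let $\|u\|=\max_{\bar\Theta}(|u|+|\nabla u|+|\nabla^2u|)$.

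**Proposition 1.** *Fix $\theta\in\Theta_0$.*

*(i) For all $q\ge2$ and $m,n\geq 0$, $\ \mathbb E\max_{i\le n}\|S_k(m+i,\cdot)-S_k(m,\cdot)\|^q\le c_qn^{q/2}$.*

*(ii) $G_L$ converges in law in $\mathcal C^1(\bar\Theta)$ to a centered Gaussian field $G$.*

*(iii) If $D_T/L\to C$ in probability, then for $\lambda\in\mathrm{Fib}(\theta)$ and $h\in\mathcal H$,*
$$
\Lambda^{(T)}(\lambda)=L\,C'I(\lambda)+\sqrt L\,\{X_T'I(\lambda)+G_L(\lambda)+o_P(1)\},\tag{3}
$$
$$
-\Lambda^{(T)}(\theta+h/\sqrt L)=-h'\nabla G_L(\theta)-\tfrac12h'\mathcal Jh+o_P(1).\tag{4}
$$

*Proof.* For (i) it suffices to take $q>p$. Morrey's inequality bounds $\|\cdot\|$ by a multiple of the Sobolev norm of $W^{3,q}(\Theta)$. At each $\lambda$, every derivative of $S_k$ of order at most three is a sum of centered i.i.d. variables with uniformly bounded $q$-th moments. Apply the Marcinkiewicz–Zygmund inequality, integrate over $\lambda$, and use Doob's inequality.

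Part (ii) follows from (i), the Arzelà–Ascoli theorem and the finite-dimensional central limit theorem.

In (iii), the maximal inequality gives $\|S_k(D_{k,T},\cdot)-S_k(\lfloor LC_k\rfloor,\cdot)\|=o_P(\sqrt L)$ for $k\neq1$. This proves (3). It also proves (4), because $I_k(\theta+u)=\frac12u'J_{\theta,k}u+O(|u|^3)$ and $S_k(n,\theta+u)=u'\nabla S_k(n,\theta)+O(\|S_k(n,\cdot)\|\,|u|^2)$. ∎

Display (4) is the LAN expansion of AWZ in the directions that the optimal arm does not see. Its central sequence converges to $\Delta=-\nabla G(\theta)\sim\mathcal N(0,\mathcal J)$. Let $\Sigma$ be the Moore–Penrose inverse of $\Pi_{\mathcal H}\mathcal J\Pi_{\mathcal H}$, where $\Pi_{\mathcal H}$ projects orthogonally onto $\mathcal H$. Put
$$
\xi=\Sigma\Delta,\qquad g(\lambda)=\operatorname{Cov}(\Delta,G(\lambda))=\sum_{k\ne1}C_k\nabla_\theta I_k(\theta,\lambda),\qquad R(\lambda)=G(\lambda)-g(\lambda)'\xi.
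$$
Then $\xi\sim\mathcal N(0,\Sigma)$ is the limiting error of an efficient estimator. The field $R$ is the residual from regressing $G$ on $\xi$, so it is independent of $\xi$.

Let $\mathcal A=\{\lambda\in B(\theta):C'I(\lambda)=1\}$ be the set of binding alternatives, and let $\dot C$ be the Jacobian of $C$. Take $\lambda\in\mathcal A$ and $h\in\mathcal H$. For small $t$ we have $B(\theta+th)=B(\theta)$, so $t\mapsto C(\theta+th)'I(\theta+th,\lambda)$ has a minimum at zero. Hence $I(\lambda)'\dot Ch+g(\lambda)'h=0$. Since $\xi\in\mathcal H$, we obtain
$$
(\dot C\xi+x)'I(\lambda)+G(\lambda)=x'I(\lambda)+R(\lambda)\qquad(\lambda\in\mathcal A,\ x\in\mathbb R^{K-1}).\tag{5}
$$
This identity links the two restrictions on a scheme. Efficient tracking of $C$ compensates exactly for the part of the evidence that the central sequence explains, and only $R$ is left. Accordingly, define
$$
\mathcal P(R)=\big\{x\in\mathbb R^{K-1}:\ x'I(\lambda)+R(\lambda)\ge0\text{ for all }\lambda\in\mathcal A,\ \ x_k\ge0\text{ whenever }C_k=0\big\}.
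$$
We call a law *feasible at $\theta$* if it equals
$$
\mathcal N(0,\dot C\Sigma\dot C')*\mathrm{Law}(W)\tag{6}
$$
for some random vector $W$, defined jointly with $R$, such that $W\in\mathcal P(R)$ almost surely.

### 3.2 A constrained convolution theorem

**Lemma 1.** *Let the scheme be reliable, $\theta\in\Theta_0$ and $D_T=O_P(L)$. Then $\Lambda^{(T)}(\lambda)\ge L-o_P(\sqrt L)$ for every $\lambda\in B(\theta)$.*

*Proof.* Choose $k\neq1$ with $\mu_k(\lambda)\ge\mu_1(\lambda)$. By regularity, the point $\lambda^k$ of (1) exists. Moving a distance $O(1/L)$ from $\lambda$ towards $\lambda^k$ gives $\lambda_T\in\Theta\cap\mathrm{Fib}(\theta)$ with $\delta_1(\lambda_T)\ge1/L$. For $\epsilon>0$, a change of measure, Markov's inequality and (2) give
$$
\mathbb P_\theta\big(\Lambda^{(T)}(\lambda_T)\le L-\epsilon\sqrt L,\ D_{1,T}\ge T/2\big)\le2e^{-\epsilon\sqrt L}\,\mathbb E_{\lambda_T}D_{1,T}\to0.
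$$
Moreover, $\mathbb P_\theta(D_{1,T}\ge T/2)\to1$. By Proposition 1(i), $\Lambda^{(T)}$ has Lipschitz constant $O_P(L)$ on $\mathrm{Fib}(\theta)$. Hence $\Lambda^{(T)}(\lambda_T)-\Lambda^{(T)}(\lambda)=O_P(1)$. ∎

**Lemma 2.** *Let $\Gamma$ be a $\mathcal C^1$ matrix function on $\Theta_0$. Suppose that, for almost every $\theta$, $D_T/L\to C$ in probability and $\Gamma X_T$ converges in law. Then, for almost every $\theta$, $(\Gamma X_T,G_L)$ has a subsequential limit $(Y,G)$ in which $Y-\Gamma\dot C\xi$ is independent of $\xi$.*

*Proof.* Let $\phi_T(\theta,y)=\mathbb E_\theta\exp(iy'\Gamma(\theta)X_T(\theta))$, with limit $\phi(\theta,y)$. Extend both by zero outside $\Theta_0$. Dominated convergence and continuity of translation in $L^1$ give
$$
\int|\phi_T(\theta+h/\sqrt L,y)-\phi(\theta,y)|\,d\theta\to0.
$$
Take a countable set of pairs $(h,y)$ that is dense when $h$ is restricted to any one of the spaces $\ker\Pi_k$. Along one subsequence, the integrand tends to zero for almost every $\theta$ and all these pairs.

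Fix such a $\theta$, and pass to a further subsequence along which $(\Gamma X_T,G_L)$ converges. With $\theta_T=\theta+h/\sqrt L$, we have $\Gamma(\theta_T)X_T(\theta_T)=\Gamma X_T-\Gamma\dot Ch+o_P(1)$, because $X_T=o_P(\sqrt L)$. Put $\alpha=\dot C'\Gamma'y$. By (4) and Le Cam's third lemma,
$$
\phi(\theta,y)=\mathbb E\exp\big(iy'Y-i\alpha'h+h'\Delta-\tfrac12h'\mathcal Jh\big).
$$
By continuity this holds for all $y$ and $h\in\mathcal H$. By analytic continuation it holds for $h\in\mathcal H+i\mathcal H$. The choice $h=i\Sigma(u-\alpha)$ yields
$$
\mathbb E\exp\big(iy'(Y-\Gamma\dot C\xi)+iu'\xi\big)=\phi(\theta,y)\,e^{\alpha'\Sigma\alpha/2}\,e^{-u'\Sigma u/2}.
$$
The right side factorizes in $y$ and $u$. ∎

**Proposition 2.** *Suppose that, under a reliable scheme, $X_T$ converges in law to $Q_\theta$ for almost every $\theta\in\Theta_0$. Then $Q_\theta$ is feasible for almost every $\theta$.*

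*Proof.* Apply Lemma 2 with $\Gamma$ the identity, and put $W=Y-\dot C\xi$. Then $Q_\theta$ has the form (6). By Lemma 1 and (3), almost surely $Y'I(\lambda)+G(\lambda)\ge0$ on a countable dense subset of $\mathcal A$, and hence on all of $\mathcal A$. By (5), this says $W'I(\lambda)+R(\lambda)\ge0$. If $C_k=0$, then $Y_k\ge0$ and row $k$ of $\dot C$ vanishes, so $W_k\ge0$. ∎

### 3.3 Attainability

We build schemes from a *block* that estimates $\xi$ and $R$ and then tests its candidate arm. The block takes an integer level $j$, an independent uniform variable $U$, and a map
$$
\psi:\Theta_0\times\mathcal C(\bar\Theta)\times[0,1]\to\mathbb R^{K-1}
$$
whose supremum norm and Lipschitz constant are at most $\log j$. To *bring an arm up to $x$* means to pull it until its count is at least $x$.

1. Bring every arm up to $j^{1/3}$. Let $\check\theta$ maximize the likelihood over $\bar\Theta$, and let $a$ be the optimal arm at $\check\theta$.

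2. Bring arm $a$ up to $j^2$, and each $k\ne a$ up to $(j-j^{7/8})C_k(\check\theta)$. With the resulting counts $n_k$, compute the maximum likelihood estimate $\hat\theta$ and
$$
\hat R(\lambda)=\frac1{\sqrt j}\sum_{k\ne a}\sum_{i\le n_k}\Big\{\log\frac{f_k(Z_{k,i}\mid\hat\theta)}{f_k(Z_{k,i}\mid\lambda)}-I_k(\hat\theta,\lambda)\Big\}.
$$

3. Bring each $k\ne a$ up to $jC_k(\hat\theta)+\sqrt j\,\psi_k(\hat\theta,\hat R,U)$.

4. Let $p_\lambda$ be the current likelihood and $\bar p$ its average over $\Theta$. If $\bar p\ge j^2e^j\max_{\lambda\in\mathrm{Alt}_a}p_\lambda$, *accept* $a$. Otherwise pull each $k\ne a$ once and repeat this step.

The block *aborts* if $\check\theta\notin\Theta_0$, if $\hat\theta$ is not in the component of $\Theta_0$ containing $\check\theta$, or if a count would exceed $j^2$. Under any $\lambda\in\Theta$, the ratio $\bar p/p_\lambda$ is a nonnegative martingale with mean one. Ville's inequality gives
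$$
\mathbb P_\lambda(\text{the block accepts a suboptimal arm})\le j^{-2}e^{-j}.\tag{7}
$$

For the analysis, fix $\theta\in\Theta_0$. Put $\xi_j=-\Sigma\nabla G_j(\theta)$, $R_j=G_j-g'\xi_j$ and $s(\lambda)=C'I(\lambda)-1$. Let $\bar\psi_k=\max(\psi_k,0)$ if $C_k=0$, and $\bar\psi_k=\psi_k$ otherwise. Define
$$
x_j=\dot C\xi_j+\bar\psi(\theta,R_j,U),\qquad
\rho_j=\max_{\lambda\in B(\theta)}\big\{-x_j'I(\lambda)-G_j(\lambda)-\sqrt j\,s(\lambda)\big\}^+.
$$

**Proposition 3.** *There are events $\Omega_j$, with $\mathbb P_\theta(\Omega_j^c)=O(j^{-q})$ for every $q$, on which the following holds for all large $j$. The block accepts arm 1, and its final counts $D^{(j)}$ satisfy $D^{(j)}=jC+O(j^{0.51})$ and*
$$
\Big|\frac{D^{(j)}-jC}{\sqrt j}-x_j\Big|\le c\,(\rho_j+j^{-1/20}).\tag{8}
$$
*The events and constants depend on $\theta$ but not on $\psi$.*

*Proof.* Put $\omega=j^{1/100}$. Let $\Omega_j$ be the event that
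$$
\|S_k(n,\cdot)-S_k(m,\cdot)\|\le\omega\sqrt{n-m}\qquad\text{for all }k\text{ and }0\le m<n\le j^2.
$$
Proposition 1(i) and a union bound give its probability. The rest of the proof is deterministic on $\Omega_j$, where $\|G_j\|$, $x_j$ and $\rho_j$ are $O(\omega)$.

Write $d_k=|\Pi_k(\lambda-\theta)|$. The function $S_k$ vanishes at $\theta$ and has its gradient in the range of $\Pi_k$. Hence
$$
\Lambda_k(\lambda)\ge\kappa n_kd_k^2-\omega\sqrt{n_k}\,d_k.\tag{9}
$$
A maximizer of the likelihood has $\Lambda\le0$, and so satisfies $\sum_kn_kd_k^2=O(\omega^2)$.

*Steps 1 and 2.* It follows that $\check\theta-\theta=O(\omega j^{-1/6})$ and $a=1$. After Step 2,
$$
n_k=jC_k-(C_k+o(1))j^{7/8}\ \text{ if }C_k>0,\qquad n_k=\lceil j^{1/3}\rceil\ \text{ if }C_k=0.
$$
Put $\hat h=\sqrt j(\hat\theta-\theta)$ and $\epsilon=\omega j^{-1/16}$. The bound on maximizers and Assumption 2(b) give $\hat h=O(\omega)$ and $\Pi_1\hat h=O(\omega j^{-1/2})$. Also,
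$$
\Big\|j^{-1/2}\sum_{k\ne1}S_k(n_k,\cdot)-G_j\Big\|=O(\epsilon).
$$
Multiply the likelihood equation $\nabla\Lambda(\hat\theta)=0$ by $\Sigma/\sqrt j$. This removes arm 1, and a Taylor expansion gives $\Sigma\mathcal J\hat h+\Sigma\nabla G_j(\theta)=O(\epsilon)$. Since $\Sigma\mathcal J$ is the identity on $\mathcal H$, we get $\hat h=\xi_j+O(\epsilon)$.

Next, $\Lambda_k(\hat\theta)=O(\omega^2)$ for $k\neq1$. Therefore, uniformly in $\lambda$,
$$
\hat R(\lambda)=\frac1{\sqrt j}\sum_{k\ne1}\Big\{S_k(n_k,\lambda)+n_k\big(I_k(\theta,\lambda)-I_k(\hat\theta,\lambda)\big)-\Lambda_k(\hat\theta)\Big\}=R_j(\lambda)+O(\epsilon).
$$

*Step 3.* If $C_k>0$, the new target exceeds $n_k$. If $C_k=0$, the new count is $\sqrt j\max(\psi_k,0)+O(j^{1/3})$. Since $\epsilon\log j=O(j^{-1/20})$, the suboptimal counts after Step 3 are $jC+\sqrt j\,\{x_j+O(j^{-1/20})\}$.

*Step 4.* Consider the data after $r\le j^{2/3}$ further rounds. For $\lambda\in B(\theta)$ we have $\sum_{k\ne1}I_k(\lambda)\ge1/\max_kC_k$. Hence, uniformly on $B(\theta)$,
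$$
\Lambda(\lambda)\ge j-\sqrt j\,\{\rho_j+O(j^{-1/20})\}+r/\max_kC_k.\tag{10}
$$

We extend (10) to $\lambda\in\mathrm{Alt}_1$ with $d_1>0$. We claim that some $\lambda^\circ\in B(\theta)$ has $|\lambda-\lambda^\circ|\le cd_1$. Choose $k\neq1$ with $\mu_k(\lambda)\ge\mu_1(\lambda)$. If $\mu_k<\mu_1$ on $\mathrm{Fib}(\theta)$, compactness bounds $d_1$ away from zero, and any $\lambda^\circ$ will do. Otherwise, take a closed ball of radius $t$ around $\lambda^k$ inside $\Theta\cap\{\mu_k>\mu_1\}$. By convexity, the claim holds with
$$
\lambda^\circ=\frac{t\lambda+d_1\big(\lambda^k-t\,\Pi_1(\lambda-\theta)/d_1\big)}{t+d_1}.
$$
The function $\sum_{k\ne1}\Lambda_k$ is $O(j)$-Lipschitz. Applying (9) to arm 1 gives
$$
\Lambda(\lambda)\ge\Lambda(\lambda^\circ)+\kappa j^2d_1^2-c\,\omega jd_1\ge\Lambda(\lambda^\circ)-O(\omega^2).
$$
Thus (10) holds uniformly on $\mathrm{Alt}_1$.

Finally, $\Lambda$ is $O(j^2)$-Lipschitz and vanishes at $\theta$. Integrating $e^{-\Lambda}$ over the ball of radius $j^{-2}$ around $\theta$ gives $\log(\bar p/p_\theta)\ge-c\log j$. The test is therefore passed after at most $c\sqrt j(\rho_j+j^{-1/20})=O(j^{0.51})$ rounds. This is below $j^{2/3}$, no count exceeds $j^2$, and (8) follows. ∎

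After an abort we use the median-of-means robust UCB of Bubeck, Cesa-Bianchi and Lugosi (2013, Theorem 3 and the proof of Proposition 1). Given a bound on the reward variances, it pulls a suboptimal arm $k$ at most $c(1+\delta_k^{-2}\log n)$ times in $n$ rounds, in expectation.

**Proposition 4.** *Let $(Q_\theta)_{\theta\in\Theta_0}$ be a Borel family of laws, feasible for almost every $\theta$. There is a single scheme under which $X_T$ converges in law to $Q_\theta$ for almost every $\theta$. It can be chosen with the following properties.*

*(i) $\mathbb E_\lambda D_{k,T}\le cL^2/\delta_k(\lambda)^2$ for all $\lambda\in\Theta$, $T\ge2$ and suboptimal $k$. In particular, it is reliable.*

*(ii) If the $Q_\theta$ have finite first moments, $\mathbb E_\theta X_T$ converges to the mean of $Q_\theta$ for almost every $\theta$.*

*(iii) If all $C_k>0$, it is anytime, and $D_T/L\to C(\theta)$ almost surely for every $\theta\in\Theta_0$.*

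Propositions 2 and 4 together are our main result. By (iii), when all $C_k>0$ every feasible family arises under the sampling condition of AWZ on $\Theta_0$.

*Proof.* *Choice of $\psi$.* Consider the pairs consisting of a point $\theta$ and a joint law of $(W,R)$ that represents $Q_\theta$ as in (6). They form a Borel set, because the law of $R$ is Borel in $\theta$ and $\mathcal A$ has closed graph in $\Theta_0\times\bar\Theta$. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) selects such a law in a Lebesgue measurable way. Disintegrating it gives a Borel map $\Psi$ such that $W=\Psi(\theta,R,U)$ represents $Q_\theta$ for almost every $\theta$.

Let $\theta$ be uniform on $\Theta_0$. Bounded Lipschitz maps are dense in probability under the resulting law of $(\theta,R,U)$. Hence there are bounded Lipschitz $\psi_m$, with $\psi_0=0$, such that $\psi_m(\theta,R,U)\to W$ in probability for almost every $\theta$. In case (ii), first weight $\theta$ by $(1+\mathbb E_\theta|W|)^{-1}$, which gives convergence in mean. Let $d$ be the Wasserstein-1 distance in case (ii), and the bounded Lipschitz distance otherwise.

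Write $x_j^m$ for $x_j$ computed with $\psi_m$. Write $\bar\rho_j^m$ for the corresponding $\rho_j$, with $\sqrt j\,s$ replaced by $\frac12\sqrt j\,s$. If $u_j\to u$ in $\mathcal C(B(\theta))$, then
$$
\max_{B(\theta)}\big(u_j-\tfrac12\sqrt j\,s\big)^+\to\max_{\mathcal A}u^+,
$$
where an empty maximum is zero. So Proposition 1 and (5) show that, as $j\to\infty$,
$$
\big(x_j^m,\ x_j^m-x_j^{m-1},\ \bar\rho_j^m\big)\longrightarrow\big(\dot C\xi+\bar\psi_m,\ \bar\psi_m-\bar\psi_{m-1},\ \rho^m\big)\tag{11}
$$
in the distance $d$ between laws. Here $\bar\psi_m$ is evaluated at $(\theta,R,U)$. Because $W\in\mathcal P(R)$, we have $|\bar\psi_m-W|\le|\psi_m-W|$ and
$$
\rho^m=\max_{\mathcal A}(-\bar\psi_m'I-R)^+\le c\,|\psi_m-W|.
$$

By Egorov's theorem, there is $j_m$ such that the distance in (11) is at most $1/m$ for all $j\ge j_m$, outside a set of $\theta$ of measure $2^{-m}$. Enlarge $j_m$ so that $j_m\ge2j_{m-1}$ and $\psi_m$ is allowed at level $j_m$. At level $j$ we use $\psi_{m(j)}$, where $m(j)$ is the largest $m$ with $j_m\le j$, or zero if there is none.

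Put $\ell=\lceil L\rceil$ and $m=m(\ell)$. By the Borel–Cantelli lemma, for almost every $\theta$,
$$
x_\ell^m\to Q_\theta\qquad\text{and}\qquad\eta_\ell:=\bar\rho_\ell^m+|x_\ell^m-x_\ell^{m-1}|+\ell^{-1/20}\to0\tag{12}
$$
in the distance $d$.

*The scheme for a known horizon.* Run the block of level $\ell$. Then play the accepted arm until time $T$, or start robust UCB afresh after an abort. Let $F_{k,T}$ count the pulls of arm $k$ made outside the block. By (7), for suboptimal $k$,
$$
\mathbb E_\lambda F_{k,T}\le\ell^{-2}+c\,\ell\,\delta_k(\lambda)^{-2}\,\mathbb P_\lambda(\text{abort}).\tag{13}
$$
The block pulls each arm at most $\ell^2$ times and the gaps are bounded, so (i) holds. For $\theta\in\Theta_0$, Proposition 3 shows that $\mathbb E_\theta|F_T|$ is bounded and that, on $\Omega_\ell$,
$$
|X_T-x_\ell^m|\le c\,\eta_\ell+|F_T|/\sqrt L.\tag{14}
$$
The complement of $\Omega_\ell$ is negligible in mean too, again because block counts are at most $\ell^2$. Now (12) gives the limit law and (ii).

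*The anytime scheme.* Suppose all $C_k>0$. Let epoch $j$ consist of the times in $(e^{j-1},e^j]$. Play arbitrarily in the finitely many epochs too short to contain a block. In every other epoch $j$, run the block of level $j$, always with the same $U$. It reads each sequence $Z_{k,1},Z_{k,2},\dots$ from the beginning, and an arm is pulled only when the block needs a reward not yet seen. Complete the epoch with the accepted arm or a fresh robust UCB. With $F_{k,T}$ again counting pulls outside blocks,
$$
D_k^{(\ell-1)}\le D_{k,T}\le\max_{j\le\ell}D_k^{(j)}+F_{k,T}.\tag{15}
$$
Summing (13) over epochs proves (i), and shows $\sup_T\mathbb E_\theta|F_T|<\infty$ on $\Theta_0$. Almost surely $\Omega_j$ holds for all large $j$. Hence (15) gives $D_T/L\to C$ almost surely.

It remains to prove (14). We work on $\bigcap_{\ell^{1/3}\le j\le\ell}\Omega_j$, whose complement has probability $O(\ell^{-q})$ for every $q$. Blocks with $j<\ell^{1/3}$ have counts at most $\ell^{2/3}$, and the others have $D^{(j)}=jC+O(j^{0.51})$. As $C_k>0$, the maximum in (15) is attained in the window $\ell-\ell^{2/3}\le j\le\ell$.

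In this window, $m(j)\in\{m-1,m\}$, $\sqrt j\ge\frac12\sqrt\ell$, and $\|G_j-G_\ell\|=O(\ell^{-1/7})$. Thus $|x_j^{m(j)}-x_\ell^m|+\rho_j\le c\,\eta_\ell$, and (8) gives
$$
\big|(D^{(j)}-jC)/\sqrt\ell-x_\ell^m\big|\le c\,\eta_\ell.
$$
Insert this on both sides of (15), using $jC_k\le\ell C_k$ on the right. This proves (14), and we conclude as before. ∎

## 4 Limit Laws of the Regret

We now specialize to the optimal allocation.

**Assumption 3.** For every $\theta\in\Theta_0$, the set $\mathcal A$ is finite, and $C(\theta)$ is the unique solution of the Graves–Lai program
$$
c^*(\theta)=\min\{\delta'x:\ x\ge0,\ x'I(\lambda)\ge1\text{ for all }\lambda\in B(\theta)\}.
$$

The regret is $\delta'D_T$. We normalize it as $Y_T=(\delta'D_T-c^*L)/\sqrt L=\delta'X_T$. Let $\mathcal W$ be the set of multipliers $w\in[0,\infty)^{\mathcal A}$ with $\sum_\lambda w_\lambda I_k(\lambda)\le\delta_k$ for all $k\neq1$, with equality when $C_k>0$.

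No $x\in\mathcal P(0)$ has $\delta'x<0$. Otherwise $C+t(x+\epsilon C)$ would improve on $C$, for small $\epsilon>0$ and then small $t>0$. By Farkas' lemma, $\mathcal W$ is nonempty. It is compact, since $\sum_\lambda w_\lambda=c^*$ on it. Using linear programming duality, we may define
$$
\zeta=\min_{x\in\mathcal P(R)}\delta'x=\max_{w\in\mathcal W}\Big\{-\sum_\lambda w_\lambda R(\lambda)\Big\},\qquad v=\delta'\dot C\Sigma\dot C'\delta.
$$
Summing (5) at $x=0$ against $w\in\mathcal W$ gives
$$
-\sum_\lambda w_\lambda G(\lambda)=\delta'\dot C\xi-\sum_\lambda w_\lambda R(\lambda).\tag{16}
$$

**Proposition 5.** *Let Assumptions 1–3 hold, and let $(Q_\theta)$ be a Borel family of laws on $\mathbb R$. The following are equivalent.*

*(i) Under some reliable scheme, $Y_T$ converges in law to $Q_\theta$ for almost every $\theta\in\Theta_0$.*

*(ii) For almost every $\theta\in\Theta_0$, $Q_\theta=\mathcal N(0,v)*M_\theta$ with $M_\theta$ stochastically at least as large as $\zeta$.*

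*If these hold and $Q_\theta$ has finite mean $m_\theta$, the scheme can be chosen with expected regret $c^*L+m_\theta\sqrt L+o(\sqrt L)$ for almost every $\theta$.*

*Proof.* Assume (i). Then $\delta'D_T/L\to c^*$ in probability, so $D_T=O_P(L)$. Hence $\Lambda^{(T)}(\lambda)=D_T'I(\lambda)+O_P(\sqrt L)$ on $B(\theta)$. By Lemma 1, every subsequential limit in law of $D_T/L$ solves the Graves–Lai program. Therefore $D_T/L\to C$ in probability, and Lemma 2 applies with $\Gamma=\delta'$.

For $w\in\mathcal W$, use $X_{T,k}\ge0$ when $C_k=0$, followed by (3) and Lemma 1:
$$
Y_T\ge\sum_\lambda w_\lambda X_T'I(\lambda)\ge-\sum_\lambda w_\lambda G_L(\lambda)-o_P(1).
$$
Pass to the limit at the finitely many vertices of $\mathcal W$. By (16), $Y-\delta'\dot C\xi\ge\zeta$ almost surely. The left side is independent of $\xi$, which proves (ii).

Assume (ii), and couple $\beta\sim M_\theta$ with $R$ so that $\beta\ge\zeta$. Let $x^*$ be the minimizer of least norm in the definition of $\zeta$. Then
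$$
W=x^*+(\beta-\zeta)\,C/c^*
$$
lies in $\mathcal P(R)$ and has $\delta'W=\beta$. Hoffman's error bound for linear inequalities gives $|x^*|\le c\max_{\mathcal A}|R|$, so $W$ is integrable when $\beta$ is. Select the laws of such $W$ measurably in $\theta$, as in the previous proof, and apply Proposition 4. ∎

**Remark 4.** In a Gaussian linear bandit with known variances, $G(\lambda)=-(\lambda-\theta)'\mathcal J\xi$ on $\mathrm{Fib}(\theta)$, so $\zeta=0$. The limit laws of the regret are then exactly $\mathcal N(0,v)*M$ with $M$ carried by $[0,\infty)$. For instance, if $v>0$, the positive part of an $\mathcal N(0,v)$ variable cannot be the limit on a parameter set of positive measure, although it is stochastically larger than an attainable limit.

Now suppose that $\mathcal W=\{w\}$, and put $V=\operatorname{Var}\sum_\lambda w_\lambda G(\lambda)$. By (16), $\zeta\sim\mathcal N(0,V-v)$.

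**Proposition 6.** *Suppose that $\mathcal W$ is a singleton. Consider the laws in Proposition 5(ii) with finite variance and mean $m$, where necessarily $m\ge0$.*

*(i) If $V=v$, the least variance is $v$ for every $m$.*

*(ii) If $V>v$ and $m>0$, let $y$ solve $\mathbb E\max(\zeta,y)=m$. The least variance is*
$$
\sigma^2(m)=v+\operatorname{Var}\max(\zeta,y).
$$
*It is attained only by $\mathcal N(0,v)*\mathrm{Law}(\max(\zeta,y))$, which is not normal. As $m$ runs through $(0,\infty)$, $\sigma^2(m)$ decreases strictly from $V$ to $v$, with slope tending to $-\infty$ as $m\downarrow0$.*

*Proof.* For (i), take $M$ degenerate at $m$. For (ii), let $\beta\ge\zeta$ have mean $m$. Pointwise,
$$
(\beta-y)^2\ge(\max(\zeta,y)-y)^2,
$$
with equality only if $\beta=\max(\zeta,y)$. Take expectations and subtract $(m-y)^2$. The minimizer is not normal, by Cramér's decomposition theorem.

Differentiation in $y$ gives $dm/dy=\mathbb P(\zeta\le y)$ and $d\sigma^2/dm=-2(m-y)<0$. The remaining claims follow on letting $y\to\pm\infty$. ∎

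Thus, when $V>v$, an agent who minimizes the mean plus any positive multiple of the variance chooses a non-normal limit. These are variances of limit laws. The finite-horizon variance can be far larger, because of the rare events studied by Fan and Glynn (2021).

## 5 Logistic illustration

Consider first separate one-parameter arms. Let $\Theta=(\underline\mu,\bar\mu)^K$, $\theta_k=\mu_k$ and $f_k(\cdot\mid\theta)=f(\cdot\mid\mu_k)$. Suppose that Assumption 1 holds and that the divergence $I(x,y)$ of this family is strictly increasing in $y\ge x$.

Every $\theta$ with a unique optimal arm is then regular, and Assumptions 2–3 hold with $C_k=1/I(\mu_k,\mu_1)$. The set $\mathcal A$ has one point for each suboptimal arm $k$, obtained by raising $\mu_k$ to $\mu_1$. Its multiplier is $\delta_kC_k$. With $J(x)$ the Fisher information and $s^2(x,y)=\operatorname{Var}_x\log\{f(Z\mid x)/f(Z\mid y)\}$, we find
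$$
V=\sum_{k\ne1}\frac{\delta_k^2\,s^2(\mu_k,\mu_1)}{I(\mu_k,\mu_1)^3},\qquad
v=\sum_{k\ne1}\frac{\delta_k^2\,\{\partial_xI(\mu_k,\mu_1)\}^2}{J(\mu_k)\,I(\mu_k,\mu_1)^3}.\tag{17}
$$
For unit-variance Gaussian rewards, both equal $\sum_{k\neq1}8/\delta_k^2$, the variance found by Fan and Glynn (2022).

**Proposition 7.** *In this model, $V=v$ at every $\theta$ with a unique optimal arm if and only if $f$ is a one-parameter exponential family.*

*Proof.* Write $f_x=f(\cdot\mid x)$. The derivative $\partial_xI(x,y)$ is the covariance of $\log(f_x/f_y)$ with the score at $x$. By the Cauchy–Schwarz inequality, $V=v$ throughout if and only if $\log(f_x/f_y)$ is an affine function of that score for all $x<y$. Exponential families have this property.

Conversely, fix $y_1<y_2$ and let $t=\log(f_{y_2}/f_{y_1})$, which is not constant. Given $y$, choose $x<\min(y,y_1)$. Both $t$ and $\log(f_y/f_{y_1})$ are affine in the score at $x$. Hence $\log(f_y/f_{y_1})$ is affine in $t$. ∎

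Now take the two unit-variance Logistic arms of AWZ, with gap $\delta$, and put $u=\pi\delta/(2\sqrt3)$. Under the suboptimal arm, the log-likelihood ratio has the law of $2\log E-2u$, with $E$ uniform on $[1,e^{2u}]$. Hence
$$
I=2(u\coth u-1),\qquad s^2=4\Big(1-\frac{u^2}{\sinh^2u}\Big),\qquad\frac{(\partial_xI)^2}{J}=3\Big(\coth u-\frac u{\sinh^2u}\Big)^2.
$$
The table evaluates (17) at the three larger gaps $\delta=m_1/\sqrt{500}$ of their Monte Carlo study.

| $m_1$ | $\delta$ | $V$ | $v$ | $v/V$ |
|---|---|---|---|---|
| 10 | 0.447 | 33.26 | 32.91 | 0.989 |
| 50 | 2.236 | 1.326 | 1.117 | 0.842 |
| 75 | 3.354 | 0.593 | 0.463 | 0.782 |

At $m_1=50$, for example, the choice $y=0$ in Proposition 6 adds $0.18\sqrt L$ to the expected regret and lowers the limiting variance from $1.33$ to $1.19$. As $\delta\to\infty$, the ratio $v/V$ tends to $3/4$.

For Student rewards the effect is unbounded. Their score is bounded and vanishes at infinity, so $\partial_xI\to0$ as $\delta\to\infty$. Meanwhile $s^2$ tends to the positive variance of the log-density, by dominated convergence. Hence $v/V\to0$.

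These figures describe schemes that attain the Lai–Robbins constant for Logistic rewards, which differ from the Gaussian schemes that AWZ simulate. Their caution about slow convergence applies here as well. The schemes of Section 3.3 establish what is attainable in the limit, and we make no claim about their performance at moderate horizons.
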